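\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,fullpage,parskip,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newfloat{Algorithm}{h}{lop}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nD}[1]{\lVert #1\rVert_{\D}}

\title{Agnostic Learning of Arbitrary ReLU Activation\\ via Robust Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit agnostic learning of a ReLU neuron with arbitrary bias, under
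Gaussian marginals and the squared loss. Guo and Vijayaraghavan showed that a
polynomial time statistical query (SQ) algorithm can output a neuron with loss
$O(\OPT)+\eps$. Their proof combines a spectral warm start with a reweighted
gradient method, and relies on other learners when the bias is not very negative.

We give a short, self-contained proof of their theorem. We weight each example by
a ramp function of its label, and estimate the weighted mean of the inputs with
the standard spectral filter. The direction of this mean is already accurate
enough, because the square root lost by the filter is the same square root that
the squared loss allows. No gradient descent or warm start is needed, and one
argument covers every bias.
\end{abstract}

\noindent\textbf{Keywords:} agnostic learning, biased ReLU, robust mean
estimation, statistical queries

\section{Introduction}\label{sec:intro}

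Write $\sigma(z)=\max\{z,0\}$. A ReLU neuron with weight $w\in\R^d$ and bias
$b\in\R$ is the function $x\mapsto\sigma(\ip{x,w}+b)$. For a distribution $\D$ on
$\R^d\times\R$ and a norm bound $W$, define
\begin{equation}\label{eq:loss}
L(w,b)=\frac12\,\E_{(x,y)\sim\D}\Big[\big(y-\sigma(\ip{x,w}+b)\big)^2\Big],
\qquad \OPT=\inf_{\|w\|\le W,\ b\in\R}L(w,b).
\end{equation}
An agnostic learner must compete with $\OPT$ while assuming nothing about the
labels. Even for Gaussian $x$, there is strong evidence that loss $\OPT+\eps$
cannot be reached in polynomial time~\cite{DKR23}, so one aims for
$O(\OPT)+\eps$.

This guarantee was obtained for zero bias in~\cite{DGKKS20}, for bounded bias
in~\cite{ATV23}, and for arbitrary bias by Guo and Vijayaraghavan~\cite{GV}. The
hard case is a very negative bias, where the neuron is active only on a small
Gaussian tail. For that case, \cite{GV} and the later
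works~\cite{ZWDD25,DKM26} first compute a rough direction and then improve it by
a gradient method. Each phase needs its own analysis, and in~\cite{ZWDD25,DKM26}
the first phase reduces to learning a biased halfspace with label noise. This
suggests a question:

\emph{Can the direction of an arbitrarily biased ReLU be read off a single
statistic, accurately enough to give loss $O(\OPT)$?}

We show that a robust mean is such a statistic. The result is a new proof of the
main theorem of~\cite{GV}.

\begin{theorem}[SQ algorithm with loss $O(\OPT)$]\label{thm:main}
There is an absolute constant $\alpha$ with the following property. Let $W>0$ and
$\eps,\delta\in(0,1)$, and let $\D$ be any distribution on $\R^d\times\R$ with
$x$-marginal $\mathcal N(0,I_d)$. Algorithm~\ref{alg:full} is an SQ algorithm that
can be run with $\poly(d,\frac1\eps,\log\frac1\delta,W)$ samples and time. With
probability at least $1-\delta$, its output satisfies $\|\hat w\|\le W$ and
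\[ L(\hat w,\hat b)\le\alpha\cdot\OPT+\eps. \]
\end{theorem}

No bound on the bias or on the labels is assumed. The proof gives
$\alpha=2\cdot10^9$, which we have not tried to optimize. As in~\cite{GV}, a
statistical query returns $\E[q(x,y)]$, for a function $q$ of our choice, up to an
inverse polynomial tolerance. Our first query is $\E[y]$, and every other query
has polynomially bounded range. (Appendix~\ref{app:together} explains how to
replace the first one by bounded queries too.) We count real arithmetic
operations, and treat the Gaussian cdf and symmetric eigendecomposition as
polynomial time primitives.

The simplification comes from removing the refinement phase. Once the norm and the
bias are guessed, the whole analysis consists of the four short lemmas of
Section~\ref{sec:alg}. It involves no step sizes, Hermite expansions or
asymptotics in the bias, and it calls no other learning algorithm. The filter is
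a standard tool of robust statistics~\cite{DKKLMS16,DKKLMS17,DK19}, and we prove
everything we need about it. Our contribution is the reduction to it
(Lemma~\ref{lem:ramp}), with the observation that its error is already small
enough. Appendix~\ref{app:related} compares the known proofs and credits the ideas
we borrow.

The paper~\cite{GV} also contains a separate lower bound for correlational SQ
algorithms, which we do not revisit. That bound does not apply to our algorithm,
whose weights are nonlinear in $y$.

\section{Warm-up and preliminaries}\label{sec:prelim}

We begin with routine reductions that leave only the direction of the neuron
unknown. We then explain informally why a robust mean should find that direction.

\subsection{Preliminaries}

The standard Gaussian density and cdf are $\varphi$ and $\Phi$. We write $\|w\|$
for the Euclidean norm of a vector, $\nD{Z}=(\E Z^2)^{1/2}$ for the norm of a
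random variable, and $\E[Z;A]=\E[Z\one_A]$. We will use the inequality
\begin{equation}\label{eq:quad}
\sigma(a-t)\le a^2/(4t)\qquad(a\in\R,\ t>0),
\end{equation}
which follows from $(a-2t)^2\ge0$. The Gaussian estimates that we need are
collected in the next lemma, proven in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $v$ be a unit vector and $s\ge1$. Put $z=\ip{x,v}$, $H=\{z\ge s\}$ and
$p=\PP[H]=\Phi(-s)$.
\begin{enumerate}
\item[(a)] $\E[\sigma(z-s)^2]\le 2p/s^2$ and $\varphi(s)\le 2sp$.
\item[(b)] For every unit vector $u$, $\E[\ip{u,x-sv}^2;H]\le2p$. If $u\perp v$,
then $\E[\ip{u,x}^2;H]=p$.
\item[(c)] For every $b\in\R$ and every unit vector $w$ at angle $\theta$ from $v$,
\[ \nD{\sigma(\ip{x,w}+b)-\sigma(\ip{x,v}+b)}\le\theta\sqrt{\Phi(b)}. \]
\end{enumerate}
\end{lemma}

\textbf{Normalizing.}
After dividing the labels by $W$ and $\eps$ by $W^2$, we may assume $W=1$. We also
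assume $\E y^2<\infty$, since otherwise $\OPT=\infty$. Set
$\gamma=1/\lceil10^5/\sqrt\eps\,\rceil$, and fix $w^*,b^*$ with $\|w^*\|\le1$ and
\[ \eta^*:=\nD{y-\sigma(\ip{x,w^*}+b^*)}\le\sqrt{2\,\OPT}+\gamma. \]

\textbf{Guessing the norm and the bias.}
Since $\sigma$ is $1$-Lipschitz, $\nD{y-\sigma(b^*)}\le1+\eta^*$. So an estimate
$c$ of $\E[y]$ with error at most $1$ satisfies
\begin{equation}\label{eq:center}
|c-\sigma(b^*)|\le3(1+\eta^*).
\end{equation}
This is the only property of $c$ that we use. Let $B=3+1/\gamma$. The \emph{grid}
consists of the $O(\gamma^{-3})$ pairs $(r,b)$ with
$r\in\{\gamma,2\gamma,\dots,1\}$, $b\in c+\gamma\mathbb Z$ and $|b-c|\le B$. A
\emph{grid neuron} is a function $\sigma(r\ip{x,w}+b)$ with $(r,b)$ in the grid and
$w$ any unit vector.

\begin{proposition}\label{prop:grid}
Some grid neuron $f$ has $\nD{y-f}\le4\eta^*+3\gamma$.
\end{proposition}

\textbf{Choosing among the guesses.}
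The labels may be heavy-tailed, so we compare candidates by the capped distance
$\rho(Y,Z)=\nD{\min\{|Y-Z|,3B\}}$, whose square is a bounded query.

\begin{proposition}\label{prop:select}
Estimate $\rho(h,y)^2$ within $\gamma^2/2$ for each $h$ in a finite list of grid
neurons, and let $\hat h$ have the smallest estimate. Then
$\nD{\hat h-y}\le3\nD{h-y}+3\gamma$ for every $h$ in the list.
\end{proposition}

Both propositions are proven in Appendix~\ref{app:prelim}.

\subsection{Why a robust mean handles negative bias}

This subsection is motivation only, and it ignores constant factors. Suppose that
$y$ is at $L^2$ distance $\eta$ from $\sigma(\ip{x,v}-s)$, where $s$ is large. By
Lemma~\ref{lem:gauss}(c), we must find $v$ up to angle $\eta/\sqrt p$. The neuron
has norm about $\sqrt p/s$, so the relative noise level is $\kappa=s\eta/\sqrt p$.
The problem is trivial unless $\kappa$ is small, and the angle we need is
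$\kappa/s$.

Look at the inputs whose label exceeds $1/s$. Those in $H$ have mass about $p$.
By Lemma~\ref{lem:gauss}(b), they form a cluster near $sv$ with bounded covariance.
Those outside $H$ are outliers. Each outlier has squared error at least $1/s^2$,
so together they have mass at most $s^2\eta^2=\kappa^2p$.

The outliers can lie at distance $s$ from the cluster and move the ordinary mean by
$\kappa^2s$, which may be too much. But under bounded covariance, a robust mean
estimator has error equal to the square root of the outlier fraction, here
$\kappa$. Seen from the origin, an error of $\kappa$ at distance $s$ is an angle of
$\kappa/s$, as required. To keep the noise inside $H$ from moving the cluster
itself, we soften the threshold into a Lipschitz ramp.

\section{Algorithmic results}\label{sec:alg}

\begin{Algorithm}[H]
\centering
\fbox{\parbox{0.96\textwidth}{
\textbf{Input}: accuracy $\gamma$; SQ access to $\D$, normalized so that $W=1$.
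\begin{enumerate}
\item Estimate $\E[y]$ within $1$, call the result $c$, and form the grid.
\item For each grid pair $(r,b)$, run $\textsc{FilteredMean}(b/r)$ on the examples
$(x,y/r)$. If it returns $w$, add $\sigma(r\ip{x,w}+b)$ to a list.
\end{enumerate}
\textbf{Output}: the neuron $\hat h$ that Proposition~\ref{prop:select} selects
from the list.

\medskip\hrule\medskip

\textbf{Subroutine} $\textsc{FilteredMean}(b)$. Set $s=\max\{1,-b\}$,
$p=\Phi(-s)$ and $R=\sqrt d/\gamma$. If $p<\gamma^2$, return any unit vector.
Otherwise define the ramp and the initial weight function
\[ g(t)=\min\big\{1,\ \sigma\big(8s(t-s)-1\big)\big\},\qquad
\omega_0(x,y)=g(y-b)\cdot\one\{\|x\|\le R\}. \]
Start from $\omega=\omega_0$ and repeat:
\begin{enumerate}
\item[(a)] \emph{Estimate.} Find a vector $\mu$ with $\|\mu\|\le R$ and a symmetric
matrix $\Sigma$ such that
\[ \big\|\E[\omega\,(x-\mu)]\big\|\le\gamma^2,\qquad
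\big\|\Sigma-\E[\omega\,(x-\mu)(x-\mu)^\top]\big\|_{\mathrm{op}}\le p. \]
\item[(b)] \emph{Test.} If the top eigenvalue of $\Sigma$ is at most $9p$, return
$\mu/\|\mu\|$ (any unit vector if $\mu=0$).
\item[(c)] \emph{Update.} Otherwise take a top unit eigenvector $u$ of $\Sigma$
and set
\[ \omega\gets\omega\cdot\Big(1-\frac{\ip{u,x-\mu}^2}{4R^2}\Big). \]
\end{enumerate}
}}
\caption{The learner and its subroutine, with estimation errors included.}
\label{alg:full}
\end{Algorithm}

This section analyzes \textsc{FilteredMean} when the guess is correct, in the
following sense. The subroutine knows neither $v$ nor $\eta$.

\begin{assumption}\label{ass}
The $x$-marginal of $\D$ is standard Gaussian, and there are a unit vector $v$ and
a number $\eta\ge\gamma$ with $\nD{y-f_v}\le\eta$, where $f_w$ denotes
$\sigma(\ip{x,w}+b)$.
\end{assumption}

\begin{theorem}\label{thm:filter}
For every $b\in\R$, $\textsc{FilteredMean}(b)$ halts after at most $d/\gamma^4$
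updates. Under Assumption~\ref{ass}, its output $w$ satisfies
$\nD{f_w-f_v}\le2160\,\eta$.
\end{theorem}

Theorem~\ref{thm:main} follows from this and the two propositions above; see
Appendix~\ref{app:together}. In the four lemmas below, Assumption~\ref{ass} holds,
$p\ge\gamma^2$, and
\[ z=\ip{x,v},\qquad H=\{z\ge s\},\qquad \kappa=9s\eta/\sqrt p. \]

\subsection{Ramp weights}

The initial weight is close to a function of $z$, and puts little mass outside $H$.
This lemma is the only one of the four that looks at the labels.

\begin{lemma}\label{lem:ramp}
We have $\ \nD{\omega_0-g(z)}\le\kappa\sqrt p$, $\ \E[\omega_0;H^c]\le\kappa^2p$,
\ and $\ \E[g(z);H]\ge p/2$.
\end{lemma}

\begin{proof}
Let $\xi=y-f_v$, so that $y-b=\max\{z,-b\}+\xi$. Since $-b\le s$ and $g$ vanishes
on $(-\infty,s]$, we have $g(\max\{z,-b\})=g(z)$. As $g$ is $8s$-Lipschitz with
values in $[0,1]$,
\[ |\omega_0-g(z)|\le8s|\xi|+\one\{\|x\|>R\}. \]
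By Markov's inequality, $\PP[\|x\|>R]\le\gamma^2\le\eta^2$. So the right side has
norm at most $9s\eta=\kappa\sqrt p$.

On $H^c$ we have $y-b-s\le\xi$, so \eqref{eq:quad} gives
$\omega_0\le\sigma(8s\xi-1)\le16s^2\xi^2$. Hence
$\E[\omega_0;H^c]\le16s^2\eta^2\le\kappa^2p$.

Finally, $g(z)=1$ when $z\ge s+\frac1{4s}$. By Lemma~\ref{lem:gauss}(a), this event
has probability at least $p-\frac{\varphi(s)}{4s}\ge\frac p2$.
\end{proof}

\subsection{Filtered mean}

Wherever $\omega_0\neq0$ we have $\|x-\mu\|\le2R$, so the updates always keep
$0\le\omega\le\omega_0\le1$. Call such a weight $\omega$ \emph{safe} if it has lost
no more mass inside $H$ than outside:
\[ \E[\omega_0-\omega;H]\le\E[\omega_0-\omega;H^c]. \]
In a round with weight $\omega$ and estimate $\mu$, write, for unit vectors $u$,
\[ G=\E[\omega;H],\qquad a_u=\ip{u,x-\mu},\qquad V_u=\E[\omega a_u^2]. \]

\begin{lemma}\label{lem:safe}
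Suppose $\kappa\le\frac1{40}$ and $\omega$ is safe. Then for every unit vector $u$,
\[ \nD{(\omega-g(z))\one_H}\le2\kappa\sqrt p,\qquad G\ge p/4,\qquad
\big|\E[\omega a_u;H]\big|\le\kappa\big(p+\sqrt{pV_u}\big). \]
\end{lemma}

\begin{proof}
Safety and Lemma~\ref{lem:ramp} give
\[ \E[(\omega_0-\omega)^2;H]\le\E[\omega_0-\omega;H]\le\E[\omega_0;H^c]\le\kappa^2p. \]
The first claim follows from Lemma~\ref{lem:ramp} and the triangle inequality. By
Cauchy--Schwarz, it implies $G\ge\E[g(z);H]-2\kappa p\ge p/4$. For the last claim,
step (a) gives $|\E[\omega a_u]|\le\gamma^2\le\eta\sqrt p\le\kappa p$, and
Cauchy--Schwarz gives
$|\E[\omega a_u;H^c]|\le\sqrt{\E[\omega;H^c]\,V_u}\le\kappa\sqrt{pV_u}$. Subtract
the second expectation from the first.
\end{proof}

The next lemma is the usual invariant of the filter. The set $H$ cannot account for
a large variance, so an update removes mostly outliers.

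\begin{lemma}\label{lem:update}
If $\kappa\le\frac1{40}$, then $\omega$ is safe in every round.
\end{lemma}

\begin{proof}
The weight $\omega_0$ is safe. Suppose a safe $\omega$ is updated along $u$. The
test failed, so $V_u\ge8p$, and Lemma~\ref{lem:safe} gives
$|\E[\omega a_u;H]|\le2\kappa\sqrt{pV_u}$. Splitting the second moment into variance
and squared mean,
\[ \E[\omega a_u^2;H]=\min_{t\in\R}\E[\omega(a_u-t)^2;H]+\frac{\E[\omega a_u;H]^2}{G}
\le2p+16\kappa^2V_u\le\frac{V_u}2. \]
Here we bounded the minimum by taking $t=\ip{u,sv-\mu}$ and using $\omega\le1$ and
Lemma~\ref{lem:gauss}(b). The update subtracts $\omega a_u^2/(4R^2)$ from $\omega$,
so at most half of the mass it removes lies in $H$.
\end{proof}

Once the variance is small in all directions, the outliers that remain cannot move
the mean far.

\begin{lemma}\label{lem:stop}
If $\kappa\le\frac1{40}$, then the angle between the output and $v$ is at most
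$56\kappa/s$.
\end{lemma}

\begin{proof}
In the last round $\omega$ is safe and $V_u\le10p$ for every unit $u$. So
$|\E[\omega a_u;H]|\le5\kappa p$ by Lemma~\ref{lem:safe}, which says that
\begin{equation}\label{eq:mean}
\big|\,G\ip{u,\mu}-\E[\omega\ip{u,x};H]\,\big|\le5\kappa p.
\end{equation}
Take $u=v$. Since $z\ge s$ on $H$, we get
$G\ip{v,\mu}\ge sG-5\kappa p\ge sp/8$.

Now take $u\perp v$. Then $\E[g(z)\ip{u,x};H]=0$ by independence. By
Cauchy--Schwarz, Lemma~\ref{lem:safe} and Lemma~\ref{lem:gauss}(b),
\[ \big|\E[\omega\ip{u,x};H]\big|=\big|\E[(\omega-g(z))\ip{u,x};H]\big|
\le2\kappa\sqrt p\cdot\sqrt p. \]
So $G|\ip{u,\mu}|\le7\kappa p$ by \eqref{eq:mean}. Therefore $\mu\ne0$, and its
angle $\theta$ with $v$ is acute and satisfies
$\theta\le\tan\theta\le7\kappa p/(sp/8)=56\kappa/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
With or without Assumption~\ref{ass}, an update lowers $\E[\omega]\in[0,1]$ by
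$V_u/(4R^2)\ge2p/R^2\ge\gamma^4/d$. This bounds the number of updates.

Every unit vector $w$ at angle $\theta$ from $v$ satisfies
\begin{equation}\label{eq:two}
\nD{f_w-f_v}\le6\sqrt p/s\qquad\text{and}\qquad\nD{f_w-f_v}\le3\theta\sqrt p.
\end{equation}
Indeed, if $b\le-1$, then $b=-s$, and these follow from
Lemma~\ref{lem:gauss}(a) and (c) respectively. If $b>-1$, then $s=1$ and $p>1/9$,
and they follow from $\nD{f_w-f_v}\le\|w-v\|\le2$ and Lemma~\ref{lem:gauss}(c).

If $p<\gamma^2$ or $\kappa>\frac1{40}$, then $\sqrt p/s\le360\eta$. By the first
bound in \eqref{eq:two}, any output is good enough. Otherwise
Lemma~\ref{lem:stop} and the second bound give
$\nD{f_w-f_v}\le168\kappa\sqrt p/s=1512\eta$.
\end{proof}

\appendix

\section{Related works}\label{app:related}

\textbf{ReLUs with arbitrary bias.}
For very negative bias, the proof in~\cite{GV} obtains a warm start from
thresholded PCA. It then runs projected gradient descent under a shifted and
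truncated Gaussian measure, with parameters tuned through tail asymptotics. The
other ranges of the bias are handed to~\cite{ATV23}, to~\cite{DKTZ22}, and to
linear regression. We keep two ideas from~\cite{GV}: the grid over norm and bias,
and thresholding the labels at scale $1/|b|$.

Zarifis et al.~\cite{ZWDD25} treat all monotone Lipschitz activations. They use
gradient descent with a varying amount of Gaussian smoothing, bounds on Hermite
tails, and an initialization by halfspace learning. Wang et al.~\cite{WZDD25} build
on that analysis to allow an unknown activation. Diakonikolas, Kane and
Ma~\cite{DKM26}, who study learning with label queries, simplify the second phase
by showing that plain projected gradient descent works from a start at angle
$O(1/|b|)$. They obtain this start from the halfspace initialization
of~\cite{DKM24}. Liu, Wang and Yan~\cite{LWY} reach any fixed factor above $1$, for
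networks of fixed architecture and labels with a known second moment bound, by a
branching search over subspaces guided by conditional moments. Each of these works
proves things that we do not. For Theorem~\ref{thm:main} itself, our argument
avoids their iterative improvement of the direction, and needs no halfspace
learner.

\textbf{Label transformations.}
Without noise, the mean of a Gaussian input weighted by a function of the label is
parallel to the hidden direction. This goes back at least to
Brillinger~\cite{Bri82}. Thresholding labels before taking moments appears
in~\cite{CM20}, and serves for initialization in~\cite{GV,ZWDD25,DKM26}. Our ramp
is flat near zero, which makes the outlier mass quadratic in the noise, and it is
Lipschitz, which makes the displacement inside $H$ linear in the noise. Together
these properties give the final accuracy directly.

\textbf{Robust mean estimation.}
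The filter is due to Diakonikolas et al.~\cite{DKKLMS16}, and the square root
guarantee under bounded covariance is from~\cite{DKKLMS17,SCV18}; see also the
survey~\cite{DK19}. Lemmas~\ref{lem:safe}--\ref{lem:stop} adapt that standard
analysis to our weights. For halfspaces, filtering is used in~\cite{DKS18} to
estimate Chow parameters. Closest in spirit to our reduction is the halfspace
learner of Zheng~\cite{Zheng}, which robustly estimates the mean and covariance of
the minority class. There the estimates have constant accuracy and supply
coordinates for a further learning stage.

\section{Gaussian integrals}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) Integration by parts gives $\E[zh(z)]=\E[h'(z)]$. Hence
\[ s\,\E[\sigma(z-s)]\le\E[z\,\sigma(z-s)]=p,\qquad
s\,\E[\sigma(z-s)^2]\le\E[z\,\sigma(z-s)^2]=2\,\E[\sigma(z-s)]. \]
This proves the first bound. Also
$\varphi(s)=\E[z;H]=sp+\E[\sigma(z-s)]\le sp+p/s\le2sp$.

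(b) Write $u=\ip{u,v}v+u'$. The variable $\ip{u',x}$ is centered and independent of
$z$, so
\[ \E[\ip{u,x-sv}^2;H]=\ip{u,v}^2\,\E[\sigma(z-s)^2]+\|u'\|^2p. \]
Both claims follow, using (a).

(c) We use the rotation argument of Maurey and Pisier~\cite{Pis86}. Let $w_t$, for
$0\le t\le\theta$, move from $v$ to $w$ along a great circle at unit speed. (If
$d=1$, first append an independent Gaussian coordinate to $x$.) Then
\[ \sigma(\ip{x,w}+b)-\sigma(\ip{x,v}+b)
=\int_0^\theta\ip{x,w_t'}\,\one\{\ip{x,w_t}+b>0\}\,dt. \]
The vectors $w_t$ and $w_t'$ are orthonormal, so the two factors are independent
and the integrand has norm $\sqrt{\Phi(b)}$. Apply Minkowski's inequality.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

Both proofs use the fact that a centered Gaussian $Z$ has
$\nD{Z^2}=\sqrt3\,\E Z^2$.

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
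We move $\sigma(\ip{x,w^*}+b^*)$ to the grid in three steps. First replace $b^*$ by
$b'=\max\{b^*,-1/\gamma\}$. By \eqref{eq:quad}, the neuron changes pointwise by at
most $\sigma(\ip{x,w^*}-1/\gamma)\le\gamma\ip{x,w^*}^2/4$, which has norm at most
$\gamma$.

Next, $|b'-\sigma(b^*)|\le1/\gamma$, so \eqref{eq:center} gives
$|b'-c|\le B+3\eta^*$. Moving $b'$ to the nearest grid value therefore costs at most
$3\eta^*+\gamma$. Finally, moving $\|w^*\|$ to the nearest grid value costs at most
$\gamma$; if $w^*=0$, use any direction. Add these three costs to $\eta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Since $\hat h$ and $h$ are grid neurons, $|\hat h-h|\le|Z|+2B$ for a centered
Gaussian $Z$ of variance at most $4$. By \eqref{eq:quad}, capping $|\hat h-h|$ at
$3B$ lowers it by at most $\sigma(|Z|-B)\le Z^2/(4B)$, which has norm at most
$\sqrt3/B\le2\gamma$. The distance $\rho$ obeys the triangle inequality, and
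$\rho(\hat h,y)\le\rho(h,y)+\gamma$ by the choice of $\hat h$. Thus
\[ \nD{\hat h-h}\le\rho(\hat h,h)+2\gamma\le2\rho(h,y)+3\gamma
\le2\nD{h-y}+3\gamma. \]
One more use of the triangle inequality gives the claim.
\end{proof}

\section{Putting things together}\label{app:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Loss.} Let $f=\sigma(r\ip{x,v}+b)$ be the grid neuron from
Proposition~\ref{prop:grid}, and set
$\eta=4\eta^*+3\gamma\le4\sqrt{2\,\OPT}+7\gamma$. The examples $(x,y/r)$ satisfy
Assumption~\ref{ass} with bias $b/r$ and error $\eta/r\ge\gamma$. Apply
Theorem~\ref{thm:filter} and multiply by $r$: the list contains some $h$ with
$\nD{h-f}\le2160\eta$. Proposition~\ref{prop:select} then gives
$\nD{\hat h-y}\le3\cdot2161\eta+3\gamma\le6500\eta$. Hence
\[ L(\hat w,\hat b)\le6500^2\,(32\,\OPT+49\gamma^2)\le2\cdot10^9\cdot\OPT+\eps. \]
Undoing the normalization gives $\|\hat w\|\le W$ and
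$1/\gamma=O(1+W/\sqrt\eps)$.

\textbf{Queries and time.} By Theorem~\ref{thm:filter}, each weight $\omega$ is
$\omega_0$ times at most $d/\gamma^4$ explicit factors, so it can be evaluated in
polynomial time. To carry out step (a), estimate $\E[\omega]$ by $m_0$ within
$\gamma^2/(4R)$, and $\E[\omega x]$ by $m_1$ within $\gamma^2/(4\sqrt d)$ in each
coordinate. For every $\mu$ in the ball of radius $R$, the vector $m_1-m_0\mu$ is
then within $\gamma^2/2$ of $\E[\omega(x-\mu)]$. The latter vanishes at the exact
weighted mean, which lies in the ball (and it vanishes everywhere if
$\E[\omega]=0$). So a minimizer of $\|m_1-m_0\mu\|$ over the ball is a valid $\mu$.
One minimizer is the projection of $m_1/m_0$ onto the ball, or $0$ if $m_0=0$. For
$\Sigma$, estimate each entry within $\gamma^2/d\le p/d$.

In total, after Step 1 the algorithm makes $\poly(d,1/\gamma)$ queries. Each is
bounded by $\max\{4R^2,9B^2\}$ and has tolerance $1/\poly(d,1/\gamma)$.

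\textbf{Samples.} Answer each of these queries by an average over fresh samples. By
Hoeffding's inequality and a union bound, $\poly(d,1/\gamma)\log(2/\delta)$ samples
make all answers valid with probability at least $1-\delta/2$. To bound the time
when some answer is invalid, abort any call that exceeds $d/\gamma^4$ updates.

Step 1 only has to achieve \eqref{eq:center}. Since
$\nD{y-\sigma(b^*)}\le1+\eta^*$, Markov's inequality gives
\begin{equation}\label{eq:median}
\PP\big[\,|y-\sigma(b^*)|>2(1+\eta^*)\,\big]\le1/4.
\end{equation}
So we take $c$ to be the median of $O(\log(2/\delta))$ labels. By Hoeffding's
inequality, it satisfies \eqref{eq:center} with probability at least $1-\delta/2$.
\end{proof}

\textbf{Using only bounded queries.}
If the query $\E[y]$ is not allowed, query $\PP[y\le k]$ at integers $k$ with
tolerance $1/10$. Doubling and bisection find an integer $c$ whose answer is at
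least $1/2$ while the answer at $c-1$ is below $1/2$. This takes
$O(\log(2+\E y^2))$ queries, and \eqref{eq:median} shows that $c$ satisfies
\eqref{eq:center}. Some dependence on the size of the labels is unavoidable in this
model, because finitely many bounded queries of fixed tolerance cannot locate an
arbitrarily large bias.

\end{document}
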